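# Approximation of All Pairwise Gromov-Wasserstein Distances Using Joint Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering $N$ graphs or point clouds by Gromov-Wasserstein (GW) distance requires $N(N-1)/2$ alignments. We ask how many entries of the $N$ relation matrices, each of order at most $n$, must be read to obtain all of them. For any ground cost with values in $[0,1]$, we show that $\widetilde O(Nn\min\{\Gamma^2,\sqrt n\})$ adaptively chosen entries determine every pairwise distance, and a globally optimal coupling for every pair, up to additive error $\epsilon$. Here $\Gamma$ is a known bound on the factorization norm of the array of ground costs, and $\widetilde O$ hides a polynomial in $\log(Nn)$ and $1/\epsilon$. For bounded entries and Lipschitz costs, an average of $\widetilde O(n)$ entries per space serves all pairs at once. It also serves the fused, entropic and pairwise multi-marginal problems. For finding couplings at small constant accuracy, our bound is worst-case optimal up to polylogarithmic factors when $N\ge2\min\{\Gamma^2,\sqrt n\}$. For one fixed zero-one cost and every $\delta>0$, even a single distance requires $n^{3/2-\delta}$ entries at some constant accuracy. The lower bounds use non-symmetric matrices over large alphabets. All bounds count entries read, not running time.

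## 1 Introduction

GW distance compares two weighted sets through their internal relations alone (Mémoli, 2011; Peyré et al., 2016). It is seldom computed only once. Graph clustering and classification use the whole matrix of distances among $N$ objects, and barycenter problems couple many objects together (Vayer et al., 2019; Beier et al., 2023). When each relation is expensive to measure, obtaining the $Nn^2$ input entries is already a burden.

One way to reduce the work is to exploit special ground costs (Scetbon et al., 2022; Houry et al., 2026). Another is sampling. Kerdoncuff et al. (2021) subsample the cost tensor, and Li et al. (2023) restrict the coupling to an importance sample of $n^{1+\delta}$ entries. These two methods accept arbitrary ground costs, but they take the relation matrices as given, and their guarantees concern stationarity. Global additive guarantees go back to Arora et al. (2002) and were refined by Dahan et al. (2026), again with the full input available.

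Reading only part of the input has been studied in property testing. To distinguish isomorphic graphs from graphs far from isomorphic, with both graphs unknown, Fischer and Matsliah (2008) showed that $\Omega(n)$ queries are necessary and $\widetilde O(n^{5/4})$ suffice. Onak and Sun (2018) improved the latter to $n2^{O(\sqrt{\log n})}$. Chakraborty et al. (2021) estimate the edit distance with $\widetilde O(n)$ queries when one graph is known. These results treat one pair and one ground cost. Table 1 compares the resulting bounds for a collection.

**Table 1.** Entries read to treat all pairs among $N$ unknown spaces, at constant accuracy and up to logarithmic factors.

| Method | Entries | Ground cost | Guarantee |
|---|---|---|---|
| Spar-GW (Li et al., 2023) | $Nn^2$ | Bounded | Stationarity, under conditions |
| Arora et al. (2002) | $Nn^2$ | Bounded | Global |
| Onak and Sun (2018), pair by pair | $N^2n2^{O(\sqrt{\log n})}$ | Graph mismatch | Isomorphic or far |
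| Uniform sampling | $Nn^{3/2}$ | Bounded | Global |
| Joint sampling (Theorem 1) | $Nn\min\{\Gamma^2,\sqrt n\}$ | Bounded | Global |
| Joint sampling (Corollary 1) | $Nn$ | Lipschitz, bounded entries | Global |

**Major contribution.** We determine, up to polylogarithmic factors, how many entries are needed to align a large collection at small constant accuracy. The answer is $Nn\min\{\Gamma^2,\sqrt n\}$ in the worst case, once $N\ge 2\min\{\Gamma^2,\sqrt n\}$. The number of pairs enters only through logarithms, although each pair has its own coupling with $\Theta(n\log n)$ bits of description. The ground cost enters through $\Gamma$, which measures how far the cost is from being decomposable in the sense of Peyré et al. (2016). Truly arbitrary costs carry a polynomial price. For such costs, no adaptive importance sampling rule improves the exponent of uniform sampling, even for estimating one distance to arbitrary constant accuracy.

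Our procedure enumerates quasi-polynomially many candidates, as does that of Arora et al. (2002). It is not proposed as a practical solver, and we report no experiments.

Section 2 states the problem, and Section 3 describes the sampling procedure. Section 4 gives the upper and lower bounds. Section 5 treats variants of GW distance. All proofs are in the Appendix.

## 2 Background

We write $[n]=\{1,\dots,n\}$ and use $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The letter $K$ denotes a sufficiently large absolute constant.

### 2.1 Computational GW distance

Space $\alpha\in[N]$ consists of a probability vector $a^\alpha$ on at most $n$ points and a relation matrix $C^\alpha$, which need not be symmetric. Given a ground cost $\mathcal L$, put
$$L^{\alpha\beta}_{ii'jj'}=\mathcal L(C^\alpha_{ii'},C^\beta_{jj'}),\qquad \mathcal C^{\alpha\beta}(T)_{ij}=\sum_{i',j'}L^{\alpha\beta}_{ii'jj'}T_{i'j'},\qquad \mathcal E^{\alpha\beta}(S,T)=\langle \mathcal C^{\alpha\beta}(T),S\rangle .$$
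We abbreviate $\mathcal E(T)=\mathcal E(T,T)$ and drop superscripts when the pair is clear. Then
$$\mathrm{GW}^{\alpha\beta}=\min_{T\in\Pi(a^\alpha,a^\beta)}\mathcal E^{\alpha\beta}(T),$$
where $\Pi(a^\alpha,a^\beta)$ is the set of couplings. A coupling is *$\epsilon$-optimal* if its objective is at most $\mathrm{GW}^{\alpha\beta}+\epsilon$.

### 2.2 Factorization of the ground cost

The collection *admits a $\Gamma$-factorization* if there are vectors of norm at most one in a Hilbert space such that
$$L^{\alpha\beta}_{ii'jj'}=\Gamma\langle x^\alpha_{ii'},y^\beta_{jj'}\rangle\quad\text{for all }\alpha,\beta,i,i',j,j'. \tag{1}$$
The least such $\Gamma$ is the $\gamma_2$ norm of this array (Linial and Shraibman, 2009).

A decomposable cost with bounded components has $\Gamma=O(1)$, and the mismatch cost on any alphabet has $\Gamma\le2$. If the first argument of a $[0,1]$-valued cost takes $z$ values, then $\Gamma^2\le z$. To see this, take $x$ to be a coordinate vector and $y$ to be the normalized list of the $z$ costs.

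### 2.3 Problem statement

A procedure knows $\mathcal L$, the marginals and $\Gamma$. It does not know the vectors in (1). It reads entries of the relation matrices adaptively, and we count only these reads. It must output a distance estimate and a coupling for every pair $\alpha\ne\beta$.

## 3 Joint sampling for GW distance

In this section all marginals are uniform on $n$ points, $n\geq2$ is a power of two, and $L_{ii'jj'}=L_{i'ij'j}$, so that $\mathcal E$ is symmetric. Appendix A.1 reduces the general case to this one. To *observe* position $(\alpha,i,i')$ is to read $C^\alpha_{ii'}$ and $C^\alpha_{i'i}$.

### 3.1 Joint sampling

For $I\subseteq[n]$, let $\mathcal S(I)$ consist of the real $n\times n$ matrices that vanish outside the rows in $I$ and whose rows and columns all have absolute sum at most $1/|I|$. Define
$$\mathcal T(J)=\{S^\top:S\in\mathcal S(J)\},\qquad \|c\|_I=\max_{S\in\mathcal S(I)}\langle c,S\rangle .$$
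The seminorm $\|c\|_I$ involves only the rows in $I$. Every coupling lies in $\mathcal S([n])=\mathcal T([n])$.

As Arora et al. (2002) observed, a few pairs drawn from $T$ determine $\mathcal C(T)$ up to small entrywise error. Guessing these pairs leaves quasi-polynomially many candidates. Evaluating each candidate separately would read the whole input, so we predict most of them from a few.

**The predictor.** Let $A$ be an unknown block of the array (1), with $m$ rows and columns in total, and fix a tolerance $\tau$. A *test of width $w$* is a matrix $X$ of the same shape with $\|X\|_1\le1$, whose rows and columns have absolute sum at most $w$. Given a prediction $\widehat A$, a *correction* is a test $X$ together with a number $v$ such that
$$|v-\langle A,X\rangle|\le\tau,\qquad |v-\langle\widehat A,X\rangle|>2\tau .$$

For an $m\times m$ correlation matrix $\Sigma$, let $A(\Sigma)$ be $\Gamma$ times its off-diagonal block. Call $\Sigma$ *feasible* if $\|A(\Sigma)\|_\infty\le1$ and $|v-\langle A(\Sigma),X\rangle|\le\tau$ for all earlier corrections. The predictor outputs $\widehat A=A(\Sigma)$ for the feasible $\Sigma$ that maximizes the von Neumann entropy of $\Sigma/m$. This adapts online learning of quantum states (Aaronson et al., 2018). Our tests have the form $(S\otimes T)_{ii',jj'}=S_{ij}T_{i'j'}$, placed in the block of one pair of spaces.

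On $p$ sampled rows, one predictor for the whole collection needs $\widetilde O(\Gamma^2Nn/p)$ corrections, and each costs $\widetilde O(p)$ observations. The product does not depend on $p$. To find out which candidates are predicted correctly, we compare the prediction with a second one made on a random half of the rows. We keep halving until the remaining rows can be read in full.

### 3.2 Proposed algorithm

Algorithm 1 evaluates a long list of given matrices $T$. It uses the stopping rule of Angluin (1988) and the sample-and-prune pattern of Lattanzi et al. (2011).

**Algorithm 1 (batch evaluation).** *Input:* sets $I,J$ of the same size $p$, a power of two; a list of $M$ items $(\alpha,\beta,T)$ with $T\in\mathcal T(J)$; accuracy $\gamma$; failure probability $\zeta$.

1. Put $\tau=\gamma/(8\log_2n)$. Let $k$ be the least power of two above $K\tau^{-2}\log(MNn\Gamma/(\tau\zeta))$.
2. Draw $j'_1,\dots,j'_k$ independently and uniformly from $J$, and observe these columns in every space. For each item and each $l$, set $(i'_l,s_l)=(i',\operatorname{sign}T_{i'j'_l})$ with probability $p|T_{i'j'_l}|$, and set $s_l=0$ with the remaining probability. This defines the following matrix, which is not yet evaluated:
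$$\widetilde c_{ij}=\frac1k\sum_{l=1}^k s_lL^{\alpha\beta}_{ii'_ljj'_l}.$$
3. While some item is unresolved, put $I_0=I$ and perform one round:
   - a) For $r=0,1,\dots$, as long as $|I_r|>k$, do the following.
     - Start a new predictor with tolerance $\tau$ for the block of (1) with $i\in I_r$ and $j'\in J$, over all spaces. For each item, let $\widehat c_r$ be the predicted value of $\mathcal C(T)$ on the rows $I_r$.
     - Repeatedly draw a uniform unresolved item and evaluate $\widetilde c$ on $I_r$. If $\langle\widetilde c-\widehat c_r,S\rangle>2\tau$ for some $S\in\mathcal S(I_r)$, make the correction $(S\otimes T,\langle\widetilde c,S\rangle)$.
     - Stop after $k$ consecutive draws without a correction. Only then draw a uniform half $I_{r+1}$ of $I_r$.
   - b) At the first $R$ with $|I_R|\le k$, observe the rows $I_R$ in every space. Put $\widehat c_R=\widetilde c$ on these rows for all items.
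   - c) Resolve each unresolved item that satisfies $\|\widehat c_r-\widehat c_{r+1}\|_{I_{r+1}}\le6\tau$ for all $r<R$. Output its $\widehat c_0$, extended by zero outside the rows $I$.

The *transposed* algorithm exchanges the indices $(i,i',j,j')$ with $(j',j,i',i)$. It takes matrices $S\in\mathcal S(I)$ and estimates $\mathcal E(S,\cdot)$ on $\mathcal T(J)$.

Algorithm 2 grows each guess into a full coupling. It optimizes all intermediate sizes together, so that their errors add rather than compound. The optimization uses the regret method of Freund and Schapire (1999). For later use we allow known symmetric tensors $W^{\alpha\beta}$ with entries in $[-1,1]$. In Algorithm 2, $\mathcal C$ and $\mathcal E$ refer to $L-W$, and the contribution of $W$ is subtracted exactly from each output of Algorithm 1.

**Algorithm 2 (joint sampling).** *Input:* tensors $W^{\alpha\beta}$; accuracy $\eta$; failure probability $\zeta$.

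1. Put $\gamma=\eta/(21\log_2n)$ and $q=\lceil K\gamma^{-2}\log n\rceil$. Let $p$ be the least power of two above $K\gamma^{-2}(q\log n+\log(N/\zeta))$, or $n$ if that is smaller.
2. Draw uniform chains $I_0\subset\dots\subset I_H=[n]$ and $J_0\subset\dots\subset J_H=[n]$ with $|I_h|=|J_h|=2^hp$. Let $\Pi_h$ be the set of nonnegative matrices of total mass one in $\mathcal T(J_h)$. A *seed* $T_0$ is an average of $q$ vertices of $\Pi_0$.
3. For $t=1,\dots,q$, do the following for all pairs, all seeds and all $h\in[H]$. Each call to Algorithm 1 uses $(I_h,J_h)$ and treats all pairs and seeds in one list.
   - a) Let $S_h^t\in\mathcal S(I_h)$ be the current move of an online linear maximizer (Appendix A.1).
   - b) Apply the transposed Algorithm 1 to $S_h^t$, obtaining $\widehat g_h$.
   - c) With $T_0^t=T_0$, choose $T_h^t\in\Pi_h$ for $h\in[H]$ to minimize $\sum_h\langle\widehat g_h,\Delta_h^t\rangle$, where $\Delta_h^t=T_h^t-T_{h-1}^t$.
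   - d) Apply Algorithm 1 to $\Delta_h^t/3$. Give three times its output to the maximizer as the gain matrix.
4. For each pair and seed, output $\overline T=q^{-1}\sum_tT_H^t$. Also output an estimate $\widehat c$ of $\mathcal C(\overline T)$, obtained from one last call with $I=J=[n]$.

Every call has accuracy $\gamma$ and failure probability $\zeta/(4qH+2)$.

**Sampling cost.** Algorithm 1 makes $Nn\Gamma^2$ observations, times a polynomial in $1/\gamma$ and $\log(MNn\Gamma/\zeta)$. Algorithm 2 calls it $2qH+1$ times, on lists of quasi-polynomial length. At constant accuracy, the length of the lists therefore costs only logarithmic factors.

## 4 Theoretical results

We use two conditions.

- (H.1) The ground cost takes values in $[0,1]$.
- (H.2) The collection admits a $\Gamma$-factorization for a known $\Gamma\ge1$.

**Theorem 1.** *Assume (H.1)–(H.2). Let $N,n\ge2$ and $\epsilon,\zeta\in(0,1/2)$. There is a randomized procedure that reads at most*
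$$K\,Nn\min\{\Gamma^2,\sqrt n\}\,\big(\epsilon^{-1}\log(Nn/\zeta)\big)^K$$
*entries. With probability at least $1-\zeta$, it returns, for every $\alpha\ne\beta$, an $\epsilon$-optimal coupling and a number within $\epsilon$ of $\mathrm{GW}^{\alpha\beta}$. The bound with $\sqrt n$ needs only (H.1).*

The marginals are arbitrary, and no geometric structure is assumed. The $\sqrt n$ branch is the usual birthday bound for uniform sampling. The $\Gamma^2$ branch comes from Algorithm 2.

Both branches are necessary. Identify nonnegative integers with finite subsets of $\mathbb N$ through their binary expansions, and define the *disjointness cost*
$$\mathcal L_\circ(z,z')=\mathbf 1\{z\cap z'=\varnothing\}.$$

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all large even $n$, all $\Gamma\ge3$ and all $N\ge2\min\{\Gamma^2,\sqrt n\}$. Suppose that, on every collection of $N$ uniform $n$-point spaces satisfying (H.2) for $\mathcal L_\circ$, a procedure returns $\frac1{12}$-optimal couplings for all pairs with probability at least $2/3$. Then in the worst case it reads at least*
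$$c\,Nn\min\{\Gamma^2,\sqrt n\}/\log n$$
*entries.*

Theorem 2 concerns many couplings. For unrestricted $\Gamma$, the exponent $3/2$ persists when only one number is requested.

**Theorem 3.** *For every $\delta\in(0,1/2)$ there is $\epsilon>0$ such that the following holds for infinitely many $n$. Any procedure that estimates the GW distance for $\mathcal L_\circ$ between two uniform $n$-point spaces within $\epsilon$, with probability at least $2/3$ on every input, reads at least $n^{3/2-\delta}$ entries in the worst case.*

Both lower bounds allow adaptive sampling and unlimited computation. Their instances are non-symmetric matrices over large alphabets.

## 5 Joint sampling for variants of GW distance

For Lipschitz costs, the sample determines the entire objective of every pair.

**Corollary 1.** *Suppose that all relation entries lie in $[0,1]$, that (H.1) holds, and that $\mathcal L$ is $\Lambda$-Lipschitz in its first argument, with $\Lambda\ge1$. For $N,n,\epsilon,\zeta$ as in Theorem 1, there is a procedure that reads at most $KNn(\Lambda\epsilon^{-1}\log(Nn/\zeta))^K$ entries and constructs quadratic functions $\widehat{\mathcal E}^{\alpha\beta}$. With probability at least $1-\zeta$,*
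$$\max_{\alpha\ne\beta}\ \sup_{T\in\Pi(a^\alpha,a^\beta)}\big|\widehat{\mathcal E}^{\alpha\beta}(T)-\mathcal E^{\alpha\beta}(T)\big|\le\epsilon .$$

Replacing $\mathcal E$ by $\widehat{\mathcal E}$ changes each of the following optimal values by at most $\epsilon$, and yields $2\epsilon$-optimal solutions. No further entries are read.

- **Fused and entropic GW.** Add a known feature cost or an entropy term, with any regularization parameter.
- **Multi-marginal GW.** Minimize $\sum_{\alpha\ne\beta}w_{\alpha\beta}\mathcal E^{\alpha\beta}(T^{\alpha\beta})$ over joint couplings of all $N$ spaces. Here $T^{\alpha\beta}$ are the pairwise marginals and $w$ is any probability vector. Li et al. (2023) named multi-marginal transport as a direction for sparsification.
- **Graph edit distance.** Restrict $T$ to permutations. All pairwise edit distances among $N$ graphs on $n$ vertices are obtained within $\epsilon n^2$ from $\widetilde O(Nn)$ queries.

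For $N=2$, the last statement also improves the bound of Onak and Sun (2018).

## 6 Conclusion

At small constant accuracy, aligning every pair in a large collection takes $n\min\{\Gamma^2,\sqrt n\}$ entries per space in the worst case, up to polylogarithmic factors. Lipschitz costs on bounded entries lie at the nearly linear end, and arbitrary bounded costs reach the other end.

Several questions remain. Our upper bound averages over spaces, and we do not know whether every individual space can be read that sparsely. We have not determined the intermediate dependence on $\Gamma$ for two spaces or for distances alone. Multi-marginal costs that are not sums over pairs are also open.

# Appendix

Appendix A proves the upper bounds and Appendix B proves the lower bounds.

## A Technical details

### A.1 Preliminaries

We use three standard results.

- **Hoeffding's inequality.** The mean of $k$ independent variables in $[-B,B]$ exceeds its expectation by $\gamma$ with probability at most $e^{-k\gamma^2/(2B^2)}$. The same bound holds for sampling without replacement (Hoeffding, 1963).
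- **Monotonicity.** The relative entropy $D(\sigma\|\sigma')$ of two density matrices is at least that of their diagonals in any common orthonormal basis (Lindblad, 1975).
- **Online linear maximization.** On a compact convex subset of the unit $\ell_1$ ball in $\mathbb R^{n^2}$, there is a deterministic strategy with regret $O(B\sqrt{q\log n})$ against any $q$ gain vectors of sup-norm at most $B$. It is follow-the-regularized-leader with $\|\cdot\|_\rho^2$, where $\rho=1+1/\log n^2$ (Shalev-Shwartz, 2012, Chapter 2).

**Reduction to uniform marginals.** Let $n'$ be the least power of two above $32n/\epsilon$. Partition $[0,1)$ into intervals of lengths $a_i^\alpha$, and also into $n'$ equal cells. Let $\iota(u)$ index the interval that contains the left endpoint of cell $u$. Replace $C^\alpha$ by $(C^\alpha_{\iota(u)\iota(v)})_{u,v}$, with uniform marginal.

A uniform point of $[0,1)$ defines a pair $(i,u)$, with $i\ne\iota(u)$ with probability at most $n/n'$. Applying the conditional laws of this pair in both spaces gives linear maps, in both directions, between original and new couplings. By (H.1), each map changes the objective by at most $4n/n'\le\epsilon/8$. Condition (H.2) is preserved.

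**Symmetrization.** Replace $L_{ii'jj'}$ by $(L_{ii'jj'}+L_{i'ij'j})/2$. This leaves $\mathcal E(T)$ unchanged. It preserves (1), with vectors $(x_{ii'},x_{i'i})/\sqrt2$ and $(y_{jj'},y_{j'j})/\sqrt2$.

After these reductions we write $n$ for $n'$. Below, "poly" denotes a polynomial of absolute degree in $\log(Nn\Gamma/\zeta)$ and the inverse accuracy. A run that exceeds its stated budget is aborted.

**Lemma 1.** *We have $\|c\|_I\le\|c\|_\infty$. If $I'\subset I$ has half the size of $I$, then $\mathcal S(I')\subset2\mathcal S(I)$, and hence $\|c\|_{I'}\le2\|c\|_I$. If $I'$ is a uniform $p$-subset of $I$ and $c$ is fixed with $\|c\|_\infty\le B$, then*
$$\mathbb P\big(\|c\|_{I'}<\|c\|_I-\gamma\big)\le e^{-p\gamma^2/(2B^2)}.$$

*Proof.* The first two claims follow from the definition. For the third, let $S$ attain $\|c\|_I$. Keep its rows in $I'$ and multiply by $|I|/p$. The result lies in $\mathcal S(I')$. Its inner product with $c$ is a sample mean of the numbers $|I|\sum_jc_{ij}S_{ij}\in[-B,B]$, whose population mean is $\|c\|_I$. Apply Hoeffding's inequality. ∎

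**Lemma 2.** *If all tests have width at most $w$, the predictor receives at most $2\Gamma^2mw\tau^{-2}\log m$ corrections.*

*Proof.* Pad the vectors in (1) with orthogonal coordinates so that they have norm one. Their Gram matrix is always feasible. The feasible sets are therefore nonempty, compact, convex and decreasing.

Let $\sigma=\Sigma/m$ and $\sigma'=\Sigma'/m$ be the choices before and after a correction $(X,v)$. Put $\bar\sigma=(\sigma+\sigma')/2$ and
$$O=\frac m2\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
Since $\Gamma\operatorname{tr}(\sigma O)=\langle A(\Sigma),X\rangle$, we have $|\operatorname{tr}((\sigma-\sigma')O)|>\tau/\Gamma$. Both $\|XX^\top\|_1$ and $\|X^\top X\|_1$ are at most $w$, and the entries of $\bar\sigma$ are at most $1/m$ in absolute value. Hence $\operatorname{tr}(\bar\sigma O^2)\le mw/2$.

The matrix $m\bar\sigma$ was feasible before the correction, so $\operatorname{Ent}(\bar\sigma)\le\operatorname{Ent}(\sigma)$, where $\operatorname{Ent}$ is the von Neumann entropy. Consequently,
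$$\operatorname{Ent}(\sigma)-\operatorname{Ent}(\sigma')\ge2\operatorname{Ent}(\bar\sigma)-\operatorname{Ent}(\sigma)-\operatorname{Ent}(\sigma')=D(\sigma\|\bar\sigma)+D(\sigma'\|\bar\sigma).$$
In an eigenbasis of $O$, with eigenvalues $\lambda_l$, write the diagonals of $\sigma$ and $\sigma'$ as $P_l(1+t_l)$ and $P_l(1-t_l)$. By monotonicity and the inequality $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$, the right side is at least $\sum_lP_lt_l^2$. By Cauchy-Schwarz,
$$\frac{\tau^2}{\Gamma^2}<\Big(2\sum_l\lambda_lP_lt_l\Big)^2\le2mw\sum_lP_lt_l^2 .$$
Each correction thus lowers the entropy by at least $\tau^2/(2\Gamma^2mw)$. The entropy lies in $[0,\log m]$. ∎

**Lemma 3.** *With probability at least $1-\zeta$, Algorithm 1 returns for every item a matrix $\widehat c$ with $\|\widehat c\|_\infty\le1$ and $\|\widehat c-\mathcal C(T)\|_I\le\gamma$. It makes at most $Nn\Gamma^2\cdot\mathrm{poly}$ observations, where the polynomial may also involve $\log M$. The transposed algorithm satisfies the corresponding statement.*

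*Proof.* For each item, $\widetilde c_{ij}$ is a mean of $k$ independent variables in $[-1,1]$ with expectation $\mathcal C(T)_{ij}$. Outside an event of probability $2Mn^2e^{-k\tau^2/2}$, we have $\|\widetilde c-\mathcal C(T)\|_\infty\le\tau$ for all items. Condition on such an outcome of Step 2. Every correction in Step 3a is then valid.

*Cost of a round.* At level $r$, the block has $m\le2Nnp$, and each test has width $1/(p|I_r|)$. By Lemma 2, the number of corrections is at most
$$B_r=\frac{4\Gamma^2Nn\log(2Nnp)}{\tau^2|I_r|}.$$
There are at most $k(B_r+1)$ draws. Each draw needs only the $k|I_r|$ positions $(\alpha,i,i'_l)$ with $i\in I_r$, because the columns $j'_l$ were observed in Step 2. Thus the level costs $Nn\Gamma^2\cdot\mathrm{poly}$. Steps 2 and 3b each cost at most $Nnk$, and $R\le\log_2n$.

*Each round resolves half of the items.* Call an item good at level $r$ if $\|\widetilde c-\widehat c_r\|_{I_r}\le2\tau$. Put $\kappa=1/(2\log_2n)$. A prediction that is not good for more than a fraction $\kappa$ of the unresolved items survives $k$ draws with probability at most $e^{-\kappa k}$.

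If no such prediction survives, at least half of the unresolved items are good at every level. For these items, Lemma 1 gives
$$\|\widehat c_r-\widehat c_{r+1}\|_{I_{r+1}}\le2\|\widehat c_r-\widetilde c\|_{I_r}+\|\widetilde c-\widehat c_{r+1}\|_{I_{r+1}}\le6\tau,$$
so they are resolved. There are then at most $1+\log_2M$ rounds.

*Resolved items are accurate.* Put $e_r=\|\widehat c_r-\widetilde c\|_{I_r}$. The set $I_{r+1}$ has size at least $k$ and is drawn after $\widehat c_r$ is fixed. By Lemma 1, except with probability $e^{-k\tau^2/8}$ for each item and level,
$$e_r\le\|\widehat c_r-\widetilde c\|_{I_{r+1}}+\tau .$$
For a resolved item this implies $e_r\le e_{r+1}+7\tau$. Since $e_R=0$, we obtain $\|\widehat c_0-\mathcal C(T)\|_I\le(7R+1)\tau\le\gamma$.

In the first $1+\log_2M$ rounds, the number of exceptional events is polynomial in $M,N,n,\Gamma,1/\tau$. Each has probability at most $e^{-k\tau^2/8}$, so the choice of $k$ makes the total failure probability at most $\zeta$. The entrywise bound follows from $\|\widehat A\|_\infty\le1$ and $\|T\|_1\le1$. The transposed array also has the form (1), so the same proof applies to it. ∎

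**Lemma 4.** *Fix a coupling $T^*$ for each pair before running Algorithm 2; the algorithm need not know these couplings. With probability at least $1-\zeta$, it makes at most $Nn\Gamma^2\cdot\mathrm{poly}$ observations, and the following statements hold for the tensors $L-W$.*

1. *Every output $\overline T$ is a coupling, and $\|\widehat c-\mathcal C(\overline T)\|_{[n]}\le\eta$.*
2. *For each pair, some output satisfies $\|\mathcal C(\overline T)-\mathcal C(T^*)\|_{[n]}\le\eta$.*

*Proof.* By Birkhoff's theorem, the vertices of $\Pi_0$ are normalized injections $J_0\to[n]$. There are thus at most $n^{pq}$ seeds, and every list has $\log M\le\mathrm{poly}$.

By Lemma 1, $\Delta_h^t\in3\mathcal T(J_h)$, so all calls are admissible. By Lemma 3, they all succeed with probability at least $1-\zeta/2$. This gives the observation count and statement 1, since $\Pi_H$ is the set of couplings.

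We use the following sampling fact. If $Z$ is a convex combination of matrices of $\ell_1$ norm at most $2$, then some average $Z'$ of $q$ of them satisfies
$$\|\mathcal C(Z)-\mathcal C(Z')\|_\infty\le\gamma. \tag{2}$$
Indeed, a random average works with positive probability, by Hoeffding's inequality and a union bound over $n^2$ entries.

*Two properties of the chains.* Let $T_h^*\in\Pi_h$ be $T^*$ restricted to the columns $J_h$ and multiplied by $n/|J_h|$. We claim that, with probability at least $1-\zeta/2$, for all pairs and all $h$,
$$\|\mathcal C(T_h^*)-\mathcal C(T^*)\|_\infty\le\gamma, \tag{3}$$
$$\|\mathcal C(Z)\|_{[n]}\le\|\mathcal C(Z)\|_{I_h}+3\gamma\quad\text{whenever }\|Z\|_1\le2. \tag{4}$$
Both are trivial if $p=n$. Otherwise, (3) follows from Hoeffding's inequality without replacement.

For (4), consider the at most $(2n^2)^q$ averages of $q$ matrices that each have a single nonzero entry $\pm2$. By Lemma 1 and the choice of $p$, all of them satisfy (4) with $\gamma$ in place of $3\gamma$. Fact (2) extends the inequality to every $Z$, at a cost of $2\gamma$. In particular, (4) holds for matrices $Z$ that depend on the chains.

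*The optimization.* Fix a pair. By (2), there is a seed $T_0$ with $\|\mathcal C(T_0)-\mathcal C(T_0^*)\|_\infty\le\gamma$. For this seed define
$$F(T_1,\dots,T_H)=\sum_{h=1}^H\|\mathcal C(T_h-T_{h-1})\|_{I_h}.$$
By (3), $F(T_1^*,\dots,T_H^*)\le3H\gamma$.

In Step 3c, each term $\langle\widehat g_h,\Delta_h\rangle$ is within $3\gamma$ of $\mathcal E(S_h^t,\Delta_h)$, for every admissible choice. Comparing the minimizer with $(T_h^*)_{h\geq1}$ gives
$$\sum_h\mathcal E(S_h^t,\Delta_h^t)\le3H\gamma+6H\gamma .$$

The gain matrices in Step 3d have entries at most $6$ in absolute value, and they are within $3\gamma$ of $\mathcal C(\Delta_h^t)$ in $\|\cdot\|_{I_h}$. By the choice of $q$, the average regret is at most $\gamma$. Writing $\overline\Delta_h=q^{-1}\sum_t\Delta_h^t$, we get
$$\|\mathcal C(\overline\Delta_h)\|_{I_h}\le\frac1q\sum_t\mathcal E(S_h^t,\Delta_h^t)+7\gamma .$$
Hence $\sum_h\|\mathcal C(\overline\Delta_h)\|_{I_h}\le16H\gamma$. Finally, $\overline T-T_0=\sum_h\overline\Delta_h$, so (3) and (4) give
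$$\|\mathcal C(\overline T)-\mathcal C(T^*)\|_{[n]}\le16H\gamma+3H\gamma+2\gamma\le\eta .\qquad∎$$

### A.2 Proof of Theorem 1

*The $\Gamma^2$ branch.* Apply Lemma 4 with $W=0$, $\eta=\epsilon/8$ and an optimal $T^*$ for each pair. By symmetry of $\mathcal E$, the output in statement 2 satisfies
$$|\mathcal E(\overline T)-\mathcal E(T^*)|\le|\mathcal E(\overline T,\overline T-T^*)|+|\mathcal E(T^*,\overline T-T^*)|\le2\eta .$$
For each pair, return the output that minimizes $\langle\widehat c,\overline T\rangle$, together with this value. The coupling is $4\eta$-optimal, and the value has error at most $3\eta$. Undoing the reduction adds at most $\epsilon/4$.

*The $\sqrt n$ branch.* Use the uniform marginals and the unsymmetrized tensor. Read every entry of every space independently with probability $\theta$. Estimate $L^{\alpha\beta}_{ii'jj'}$ by $\theta^{-2}L^{\alpha\beta}_{ii'jj'}$ if both entries were read, and by zero otherwise.

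For $\alpha\ne\beta$ and permutation couplings $S,T$, the estimate of $\mathcal E(S,T)$ is an unbiased average of $n^2$ independent terms. By Chernoff's bound, its error exceeds $\epsilon/8$ with probability at most $2e^{-\epsilon^2\theta^2n^2/192}$. Take
$$\theta^2=\min\Big\{1,\ \frac{K(n\log n+\log(N/\zeta))}{\epsilon^2n^2}\Big\}.$$
A union bound over the $N^2(n!)^2$ choices controls all pairs of permutation couplings; if $\theta=1$ there is no error. Bilinearity extends the bound to all couplings. Now minimize the estimated objectives. A further Chernoff bound shows that at most $2\theta Nn^2$ entries are read, within the allowed failure probability.

Choose the branch with the smaller bound. ∎

### A.3 Proof of Corollary 1

Round the first argument of $\mathcal L$ to a grid of $O(\Lambda/\epsilon)$ points. This changes the cost by at most $\epsilon/4$ and gives $\Gamma^2=O(\Lambda/\epsilon)$. Apply the reductions of Appendix A.1, and put $\eta=\epsilon/8$.

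For each pair, keep a separate predictor for $L^{\alpha\beta}$ with tolerance $\eta$. Let $W^{\alpha\beta}$ be its symmetrized prediction, and write $W(S,T)$ for the associated bilinear form. In each stage, run Algorithm 2 once for all pairs. In Lemma 4, take $T^*$ to maximize $\|\mathcal C_{L-W}(T)\|_{[n]}$ over couplings. There are two cases for each pair.

- Some output has $\langle\widehat c,S\rangle>2\eta$ for an $S\in\mathcal S([n])$. Then the test $(S\otimes\overline T+\overline T\otimes S)/2$, with value $W(S,\overline T)+\langle\widehat c,S\rangle$, is a correction. Its width is $n^{-2}$.
- There is no such output. Then Lemma 4 gives $\|\mathcal C_{L-W}(T^*)\|_{[n]}\le4\eta$. Thus $W(T,T)$ is within $4\eta$ of the objective for every coupling, and we freeze this pair.

By Lemma 2, all pairs are frozen after $O(\Gamma^2\eta^{-2}\log n)$ stages. Divide the failure probability among these stages. Define $\widehat{\mathcal E}$ by composing $W$ with the linear map from original to new couplings. The total error is at most $\epsilon/4+\epsilon/8+4\eta<\epsilon$. ∎

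## B Lower bounds

Write $n=2m$. Each space is split into two halves of size $m$. These are called $U,V$ in the first space of a pair and $U',V'$ in the second. Only entries in $U\times V$ and $U'\times V'$ are nonempty sets.

We repeatedly use the bound $(m-j)!/m!\le(e/m)^j$. Since the inputs are drawn from explicit distributions, it suffices to consider deterministic procedures.

### B.1 Proof of Theorem 2

**Construction.** Put $d=\lfloor\min\{\Gamma^2/9,\sqrt n\}\rfloor$. Form $\lfloor N/(2d)\rfloor$ disjoint groups, each with $d$ left spaces and $d$ right spaces. Any remaining spaces have only empty entries. A left and a right space in the same group are called *partners*.

Each partner pair has a bijection $\pi:U\to U'$, fixed below, and an independent uniform bijection $\sigma:V\to V'$. It also has a private pool of $m^2$ labels, assigned to $U\times V$ by a uniform bijection. Put the label of $(u,v)$ into entry $(u,v)$ of the left space and into entry $(\pi u,\sigma v)$ of the right space.

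An entry intersects at most $d+1$ entries of the collection, including itself. A zero-one array with at most $d+1$ ones per row has factorization norm at most $\sqrt{d+1}$: pair its rows with coordinate vectors. The array of costs therefore has norm at most $1+\sqrt{d+1}\le\Gamma$.

For partners,
$$\mathcal E(T)=1-\Big(\sum_uT_{u,\pi u}\Big)\Big(\sum_vT_{v,\sigma v}\Big).$$
Each sum is at most $1/2$, and the optimum is $3/4$. A $\frac1{12}$-optimal coupling has $\sum_vT_{v,\sigma v}\ge1/3$. Hence $T_{v,\sigma v}>1/(2n)$ for at least $m/3$ points $v$. Taking the largest entry in each row recovers $\sigma$ on these points.

**One pair needs many comparisons.** Call $(v,v')$ *visible* for a pair if, for some $u$, both the left entry $(u,v)$ and the right entry $(\pi u,v')$ have been read. Put $c_0=10^{-3}$. We claim that
$$\mathbb P(\text{the coupling is }\tfrac1{12}\text{-optimal and at most }c_0m^2\text{ pairs }(v,v')\text{ are visible})\le2^{-m/3}. \tag{5}$$

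Fix the data of all other partner pairs. The run can be simulated using only questions "is $\sigma v=v'$?" for visible $(v,v')$. Copy the earlier label after a positive answer, and otherwise draw a uniform unused label. Fix the randomness of this simulation. Stop if more than $c_0m^2$ questions are needed, and at the end ask $m$ more questions to check the decoded map.

For large $m$, there are at most $b=\lfloor2c_0m^2\rfloor$ distinct questions. On the event in (5), at least $j=\lceil m/3\rceil$ answers are positive. The times of the first $j$ positive answers determine the transcript up to that point, and hence determine $j$ values of $\sigma$. The probability is therefore at most
$$\binom bj(e/m)^j\le(6e^2c_0)^j\le2^{-m/3}.$$

**Few reads cannot serve all pairs.** Within a group, the bijections $\pi$ form a bipartite graph on $dm+dm$ rows. Put $w=\lfloor c_0d^2/(5\log n)\rfloor$. We choose the bijections so that any two sets of at most $w$ rows, one on each side, span fewer than $c_0d^2$ edges.

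To see that this is possible, choose them at random and put $t=\lceil c_0d^2\rceil$. Two given sets span at least $t$ edges with probability at most
$$\binom{w^2}t(e/m)^t\le\Big(\frac{e^2w^2}{tm}\Big)^t\le e^{-t},$$
where we used $d^2\le n$. There are at most $n^{4w}<e^t$ choices of the two sets.

Suppose that the group receives at most $wm$ reads. Let $x$ and $y$ list the numbers of entries read in the left and right rows, divided by $m$. They have coordinates in $[0,1]$ and sums at most $w$. Summed over the $d^2$ partner pairs, the number of visible $(v,v')$ is at most
$$m^2\sum_{\text{edges }(r,r')}x_ry_{r'}.$$
This bilinear form is maximized at indicator vectors of sets of size at most $w$. The total is thus less than $c_0d^2m^2$, and some partner pair has at most $c_0m^2$ visible $(v,v')$.

The same conclusion holds if the group receives at most $\sqrt{c_0}\,dm$ reads. In that case some left space and some right space each receive at most $\sqrt{c_0}\,m$ reads.

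Put $q_0=m\max\{w,\sqrt{c_0}\,d\}$, so that $q_0=\Omega(md^2/\log n)$. By (5), the probability that the procedure succeeds while a given group receives at most $q_0$ reads is at most $d^22^{-m/3}=o(1)$. Each group therefore receives at least $q_0/2$ reads in expectation. Summing over the groups gives $\Omega(Nnd/\log n)$, as required. ∎

### B.2 Proof of Theorem 3

We hide one exceptional alignment among many decoys. The parity device is related to the hidden hypermatching problem of Verbin and Yu (2011).

**Construction.** Put $h=\lceil2/\delta\rceil$, $\ell=2h-1$ and $M=\lfloor n^{3/2}\rfloor$, and let $h$ divide $m$. Independently for each $t\in[M]$, draw the following objects.

- A uniform bijection $\pi_t:U\to U'$.
- A graph $H_t$ between $V$ and $V'$, consisting of $m/h$ disjoint paths with $\ell$ edges each, with both sides uniformly relabeled.
- A subgraph $G_t\subseteq H_t$. Independently on each path, its edge set is uniform among those of a prescribed parity.

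Under the null distribution all parities are even. Under the alternative, they are odd for one uniformly chosen $t^*$ and even for all other $t$.

For each $t$, each $u$ and each edge $e=(v,v')\in H_t$, draw a uniform bit $r$. Put the label $(t,u,e,r)$ into entry $(u,v)$ of the first space. Into entry $(\pi_tu,v')$ of the second space, put the same label if $e\in G_t$, and put $(t,u,e,1-r)$ otherwise.

**The distance.** Let $\nu$ denote the maximum size of a matching. We show that, with probability $1-o(1)$ under either distribution,
$$1-\mathrm{GW}=\frac1{4m}\max_t\nu(G_t)+o(1). \tag{6}$$
The lower bound is attained by using $\pi_t$ and a completion of a maximum matching of $G_t$. For the upper bound, the two relevant blocks of $nT$ are doubly substochastic, so
$$1-\mathrm{GW}\le\frac1{4m^2}\max_{f,g}\sum_t|f\cap\pi_t|\,|g\cap G_t| ,$$
where $f:U\to U'$ and $g:V\to V'$ range over bijections. Write $a_t=|f\cap\pi_t|$, $b_t=|g\cap H_t|$ and $\theta=\log^{-2}m$.

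With probability $1-o(1)$, any two of the $\pi_t$ agree on at most $\log m$ points. Any $j$ of the numbers $a_t$ then sum to at most $m+j^2\log m$. It follows that only $O(1/\theta)$ indices have $a_t>\theta m$, and that their sum is $(1+o(1))m$ at most. These indices contribute at most $(1+o(1))\,m\max_t\nu(G_t)$ to the sum above.

For the other indices, fix $f,g$ and put
$$Z_t=\frac{a_tb_t}{\theta m}\mathbf 1\{a_t\le\theta m\}\le b_t .$$
The variables $a_t$ and $b_t$ are independent, $\mathbb Ea_t=1$, and $\mathbb P(b_t\ge j)\le(2e)^j/j!$. Hence
$$\mathbb Ee^{Z_t}\le1+\frac{\mathbb E[b_te^{b_t}]}{\theta m}=1+O\Big(\frac1{\theta m}\Big).$$
By independence over $t$,
$$\mathbb P\Big(\sum_tZ_t\ge m\log^{3/2}m\Big)\le\exp\big(O(M/(\theta m))-m\log^{3/2}m\big).$$
This survives a union bound over the $(m!)^2$ choices of $f,g$. The remaining indices thus contribute at most $m^2/\sqrt{\log m}$, which proves (6).

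On one path with edge indicators $\xi_e$, the maximum matching size equals
$$\sum_{P}(-1)^{|P|-1}\prod_{e\in P}\xi_e ,$$
where $P$ ranges over nonempty intervals of edges. Indeed, a maximal run of $j$ present edges contributes $j-(j-1)+\dots=\lceil j/2\rceil$.

Under either parity, every proper subset of the indicators is uniform. The full product has mean $2^{1-\ell}$ under odd parity and mean zero under even parity. By Hoeffding's inequality, all $\nu(G_t)/m$ are within $o(1)$ of their means with high probability. By (6), the GW distance concentrates at two values, one under each distribution, that differ by $2^{1-\ell}/(4h)$. Take $\epsilon$ to be one third of this gap.

**Indistinguishability.** Give all $\pi_t$ and $H_t$ to the procedure, and let it read at most $q=n^{3/2-\delta}$ entries. Define visibility for index $t$ as in Appendix B.1, using $\pi_t$. A set of entries *exposes* $t$ if all edges of some path of $H_t$ are visible.

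Fix a set of at most $q$ entries. The expected number of visible $(v,v')$ for index $t$ is at most $q^2/m=2n^{2-2\delta}$. It therefore exceeds $n^{2-\delta}$ with probability at most $2n^{-\delta}$. Otherwise, a given path, which contains $h$ disjoint edges, is entirely visible with probability at most
$$(n^{2-\delta})^h(e/m)^{2h}=O(n^{-2}).$$
Thus $t$ is exposed with probability at most $3n^{-\delta}$ for large $n$, independently over $t$.

Put $z=18Mn^{-\delta}+10q\log n=o(M)$. By Chernoff's bound, the fixed set exposes at least $z$ indices with probability at most $2^{-z}$. There are at most $n^{3q}$ such sets. Hence, with probability $1-o(1)$ over $(\pi_t,H_t)_t$, every set of at most $q$ entries exposes $o(M)$ indices. Fix such an outcome.

The observed labels depend on $G_t$ only through its visible edges. If a transcript does not expose $t$, these edges form a proper subset of every path. The transcript then has the same probability under the null distribution and under the alternative with $t^*=t$.

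The total variation distance between these two transcript laws is therefore at most the null probability that $t$ is exposed. Its average over $t$ is $o(1)$. The procedure cannot distinguish the two distributions, so it cannot estimate the distance within $\epsilon$ with probability $2/3$. ∎
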